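\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\prv}{Pr_{ver}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pdef}{\mathcal{S}_+(n,n)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}

\title{Synchronization and chaos of vertical Brownian motion in the Bures--Wasserstein submersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang's invariant control system lifts a deterministic path $P_t$ of positive definite $n\times n$ matrices to a random process $X_t$ with $X_tX_t^*=P_t$. We ask whether two lifts that share their noise merge, on the scale of $P_t$. Under a constant control, this is a question about the gradient Brownian flow on one fibre $\Lambda^{1/2}SO(n)$, $n\geq3$. We prove that the flow synchronizes when the Cartan--Hadamard distance from $\Lambda$ to the scalar matrices is below an absolute constant. It has a positive Lyapunov exponent, and does not synchronize, when that distance exceeds a constant depending only on a bound for the condition number. Neither constant depends on $n$.

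Over a projection of rank $p$ the fibre is a Stiefel manifold, and we locate the transition exactly: for all sufficiently large $n$, the flow synchronizes if and only if $5p\leq4n-8$ or $p=n$.
\end{abstract}

\tableofcontents

\section{Motivation and overview}

Our conventions are collected in \ref{notations}. Throughout, $n\geq3$.

This paper starts from the following question: if vertical Brownian motion is run twice with the same noise, from two points of one fibre, do the two runs merge?

The fibres are those of the Bures--Wasserstein submersion
\[
\pi:GL(n)\to\pdef,\qquad M\mapsto MM^*.
\]
Huang \cite{H} showed that the It\^o process $dX=\prv(X)\,dW$ has a deterministic image $P=XX^*$, driven by the mean curvature of the fibres. Varying the metric $\tr_RVW^*=\tr RVW^*$ on $GL(n)$ gives an invariant control system $\dot P=MCM^*$, $MM^*=P$. Up to orthogonal conjugation, its controls are
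\begin{equation}\label{control}
C(\Lambda)=\diag\Big(\sum_{j\neq i}\frac1{\lambda_i+\lambda_j}\Big)_{i=1}^n,
\qquad\Lambda=\diag(\lambda_1,\dots,\lambda_n)>0.
\end{equation}
The system was proposed as a basis for stochastic algorithms. For that purpose one would like to know whether an error along the fibre is forgotten or amplified. The path $P_t$ does not record such an error.

\subsection{The flow on a fibre}

Let $\Lambda$ be as in \eqref{control}, or let $\Lambda=I_{p,n}$. On the connected manifold $F_\Lambda=\Lambda^{1/2}SO(n)$, consider the Stratonovich equation
\begin{equation}\label{flow}
dZ=\prv(Z)\circ dW.
\end{equation}
This is the gradient Brownian flow of $F_\Lambda\subset\mathbb R^{n\times n}$. Its top Lyapunov exponent
\[
\gamma(\Lambda)=\lim_{t\to\infty}\frac1t\log\Big\|\frac{\partial Z_t}{\partial Z_0}\Big\|
\]
is almost surely a constant, the same for all $Z_0$ (see \ref{derivative}).

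\begin{definition}
Let $Z,Z'$ solve \eqref{flow} with the same $W$. The fibre is \emph{synchronizing} if $\gamma<0$ and, for every pair $Z_0,Z_0'$, almost surely $|Z_t-Z_t'|\to0$ exponentially fast. It is \emph{chaotic} if $\gamma>0$ and there is $\eta>0$ such that $\sup_t\E|Z_t-Z_t'|^{-\eta}<\infty$ whenever $Z_0\neq Z_0'$.
\end{definition}

By Fatou's lemma, two distinct runs on a chaotic fibre merge with probability zero.

Multiplying $\Lambda$ by a scalar only rescales space and time. For $\Lambda>0$ we may therefore take $\det\Lambda=1$. Then
\[
\delta(\Lambda)=\Big(\sum_i\log^2\lambda_i\Big)^{1/2}
\]
is the Cartan--Hadamard distance from $\Lambda$ to the scalar matrices.

\begin{theorem}\label{main BW}
Let $\Lambda>0$ and $\det\Lambda=1$.
\begin{enumerate}
\item There is an absolute constant $\delta_0>0$ such that, if $\delta(\Lambda)\leq\delta_0$, then $F_\Lambda$ is synchronizing and $\gamma\leq-1/40$.

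\item Suppose $\lambda_{\max}/\lambda_{\min}\leq\chi$. Let $\kappa$ be the largest eigenvalue of the explicit $\binom n2\times\binom n2$ matrix \eqref{T}. There is $c_\chi>0$, depending only on $\chi$, such that
\[
\frac\kappa2-c_\chi\leq\gamma\leq\frac\kappa2,\qquad
c_\chi^{-1}(1+\delta^2)\leq\kappa\leq c_\chi(1+\delta^2).
\]
The fibre is chaotic once $\delta$ exceeds a constant $\delta_1(\chi)$.

\item If $n\to\infty$, $\max_i|\log\lambda_i|\to0$ and $\delta(\Lambda)\to d<\infty$, then
\[
\limsup\Big|\gamma-\frac{d^2}{16}\Big|\leq\frac14.
\]
If $d>2$, the fibres are eventually chaotic.
\end{enumerate}
\end{theorem}

For instance, let half of the eigenvalues be $e^{\epsilon}$ and half $e^{-\epsilon}$. The fibre is synchronizing at $\epsilon=\delta_0/\sqrt n$. For large $n$ it is already chaotic at $\epsilon=3/\sqrt n$, and for fixed $\epsilon>0$ its exponent is of order $n$. We do not determine the sign of $\gamma$ throughout the interval between $\delta_0$ and $\delta_1(\chi)$.

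Over $I_{p,n}$, the fibre is the Stiefel manifold $Stief(p,n)$ with its Euclidean embedding. Here the transition can be found to the last integer.

\begin{theorem}\label{main Stiefel}
Let $1\leq p\leq n$.
\begin{enumerate}
\item If $5p\leq4n-8$ or $p=n$, then $Stief(p,n)$ is synchronizing.
\item If $5p\geq4n+18$ and $p<n$, then it is chaotic.
\item There is $n_0$ such that, for $n\geq n_0$, it is also chaotic for the five remaining values of $p$, and for these
\[
\gamma=\frac{5p-4n+8}{12}+O(1/n).
\]
\end{enumerate}
\end{theorem}

We have not computed $n_0$.

\subsection{Consequences for the control system}

Two lifts of one path $P_t$ are compared by $|P_t^{-1/2}(X_t-X_t')|$, which is invariant under left multiplication by $GL(n)$. Holding the metric constant and holding the control constant turn out to have different effects.

\begin{proposition}\label{main control}
Let $X,X'$ solve the controlled equation \eqref{controlled} with the same noise, starting in the same connected component of a fibre in $GL(n)$.
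\begin{enumerate}
\item Under the constant control $C(\Lambda)$, as constructed in \ref{construction},
\[
|P_t^{-1/2}(X_t-X_t')|=|\Lambda^{-1/2}(Z_t-Z_t')|
\]
for two solutions of \eqref{flow}. Hence Theorem \ref{main BW} applies to the lifts.
\item Under any constant metric $R$, almost surely $|P_t^{-1/2}(X_t-X_t')|\to0$.
\end{enumerate}
\end{proposition}

Noise projected onto group orbits has since been studied in \cite{HIM,MSV}, where the results concern a single trajectory. Gradient Brownian flows have a longer history. Baxendale \cite{B86} settled the sphere, which is $p=1$, and Chappell \cite{C} bounded the average of the exponents for general embeddings. For $\Lambda=I$, the vector fields of \eqref{flow} come from an action of $O(n,n)$, and flows of this kind were analysed by Liao \cite{L}. We claim no novelty for $p=1$ or $\Lambda=I$.

Isotropic flows can lose stability as the dimension grows \cite{LJ,BH}. For synchronization of such flows on spheres see \cite{CGS} and, recently, \cite{ES}. In those models the distance between two points is itself a diffusion, a reduction we do not have here. Deterministic consensus on Stiefel manifolds \cite{MTG} is a different problem. We know of no earlier determination of the sign of $\gamma$ for the families in our two theorems.

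The proofs rest on two facts. The second moments of the derivative satisfy a closed linear system, and the fluctuations of its logarithm are bounded independently of $n$. This finds $\gamma$ up to a bounded error. Near the transitions that error matters, and we control it with quartic traces.

\subsection{Notations and abbreviations}\label{notations}

\begin{itemize}
\item Matrices are real, $M^*$ is the transpose, $\langle M,N\rangle=\tr MN^*$, and $|M|$ is the Frobenius norm.
\item $\pdef$ is the set of positive definite matrices, $I_{p,n}=\diag(I_p,0)$, and $L=\Lambda^{1/2}$.
\item $\prv(Z)$ is the orthogonal projection onto the tangent space of $ZO(n)$ at $Z$.
\item BM means Brownian motion, and $W$ is a standard $n\times n$ BM. Differentials are in the It\^o sense unless marked by $\circ$.
\item $x\asymp y$ means that $x/y$ lies between two positive constants. In Section \ref{section fibres}, the constants in $\asymp$ and $O(\cdot)$ never depend on $n$.
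\end{itemize}

\section{Preliminaries}

\subsection{The equation on the orthogonal group}

Put $\sigma_{ij}=\sqrt{\lambda_i}/(\lambda_i+\lambda_j)$, with $\sigma_{ij}=0$ if $\lambda_i=0$. Define
\[
\cA(E)_{ij}=\sigma_{ij}E_{ij}-\sigma_{ji}E_{ji},\qquad
a_{ij}=\sigma_{ij}^2+\sigma_{ji}^2,\qquad
C=\diag\Big(\sum_{j\neq i}a_{ij}\Big).
\]
For $\Lambda>0$, this $C$ is the control \eqref{control}.

\begin{lemma}\label{lift}
For $U\in SO(n)$ we have $\prv(LU)E=L\cA(EU^*)U$. The solutions of \eqref{flow} are $Z=LU$, where
\begin{equation}\label{U}
dU=\big(dA-\tfrac12C\,dt\big)U,\qquad dA=\cA(dB),\qquad dB=dW\,U^*.
\end{equation}
Here $B$ is again a standard matrix BM.
\end{lemma}

\begin{proof}
Minimizing $|E-LA|^2$ over skew-symmetric $A$, one entry at a time, gives $A=\cA(E)$. Right multiplication by $U$ is an isometry, so the formula for the projection follows. Thus we may take $dU=\cA(\circ dW\,U^*)U$.

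The It\^o correction is $\frac12\big(\cA(dB\,dA^*)+dA\,dA\big)U$. The matrix $dB\,dA^*$ is diagonal, so $\cA$ annihilates it, while $dA\,dA=-C\,dt$. The last assertion is L\'evy's characterization.
\end{proof}

\subsection{From the derivative to the two-point motion}

Let $\cG$ be the generator of the derivative flow on $TF_\Lambda$. A \emph{gauge} is a smooth function $f$ on the nonzero tangent vectors such that $f(cv)=f(v)+\log c$ for $c>0$. The next lemma is a form of a standard Lyapunov function argument (cf.\ \cite{BS,B91}). We include a proof of the version we need.

\begin{lemma}\label{gauge}
For every gauge, $\inf\cG f\leq\gamma\leq\sup\cG f$. Moreover:
\begin{enumerate}
\item If $\inf\cG f>0$, the fibre is chaotic.
\item If $\sup\cG f<0$, the fibre is synchronizing.
\item Suppose $\sup\cG f<0$ and $\Lambda>0$. Replace $\Lambda$ in \eqref{U} by a continuous deterministic path of positive diagonal matrices converging to $\Lambda$. Then any two solutions in $SO(n)$ with the same $W$ still merge almost surely.
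\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity and compactness, $f(v)-\log|v|$ is bounded, and so is the rate of quadratic variation of $f(v_t)$. Hence $\log|v_t|=\int_0^t\cG f+o(t)$ almost surely. Applying this to a basis gives the bounds on $\gamma$.

Near the diagonal, use the coordinates $(z,v)$ with $v=\prv(z)(z'-z)$. The vector fields of the two-point motion agree with those of the derivative flow, up to smooth terms in the $v$ direction that vanish to second order at $v=0$. Each derivative of $f$ in $v$ costs a factor $|v|^{-1}$. Therefore the two-point generator satisfies $\cG^{(2)}f=\cG f+O(|v|)$, and the rate of quadratic variation is still bounded. For small $\eta,r,c>0$ we obtain
\begin{equation}\label{super}
\cG^{(2)}e^{\pm\eta f}\leq-c\,e^{\pm\eta f}\qquad\text{on }0<|z-z'|\leq r,
\end{equation}
with the lower sign in case 1 and the upper sign in case 2. The diagonal is never hit, since the flow consists of diffeomorphisms.

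1. Extend $e^{-\eta f}$ to a smooth positive function $\Psi$ off the diagonal. Then $\cG^{(2)}\Psi\leq-c\Psi+c'$. Localization and Fatou's lemma give $\sup_t\E\Psi(Z_t,Z_t')<\infty$, and $\Psi$ is comparable to $|z-z'|^{-\eta}$.

2. By \eqref{super}, the process $e^{ct+\eta f}$, stopped when the distance reaches $r$, is a positive supermartingale. So there is $r'>0$ such that a pair at distance less than $r'$ merges exponentially fast with probability at least $1/2$.

We show that every pair can be steered that close. The control $W_t=tE$ produces the gradient flow of $\langle E,Z\rangle$. Let $p$ be the rank of $\Lambda$, and choose $E$ so that $\langle E,LU\rangle=\tr DU$, where
\[
D=\diag(d_1,\dots,d_p,0,\dots,0),\qquad d_1>\dots>d_p>0.
\]
At a critical point $UD$ is symmetric. Its square is $D^2$, so it commutes with $D^2$ and is diagonal, with entries $\theta_i=\pm d_i$. The Hessian in the direction $L\Omega U$, with $\Omega$ skew-symmetric, is $-\sum_{i<j}(\theta_i+\theta_j)\Omega_{ij}^2$. It is nondegenerate on $F_\Lambda$. It is negative definite exactly when $\theta_i>0$ for all $i\leq\min(p,n-1)$, and this specifies one point of $F_\Lambda$.

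The basin $\mathcal B$ of that point is therefore open and dense. For $O\in SO(n)$, the basin for $EO$ is $\mathcal BO$. Orbit maps are open, so $\{O:z\in\mathcal BO\}$ is open and dense for each $z$. Thus any two points lie in a common basin.

By the support theorem \cite{SV}, solutions approximate any controlled trajectory on a bounded interval with positive probability. By compactness there are $t_1,c_1>0$ such that, from every pair, the distance falls below $r'/2$ before time $t_1$ with probability at least $c_1$. The conditional probability of exponential merging, given the past, is then always at least $c_1/2$. L\'evy's zero--one law shows that this event has probability one.

3. The coefficients converge together with their spatial derivatives, so \eqref{super} holds at late times with $c/2$ in place of $c$. By Gronwall's inequality, on late intervals of length $t_1$ the solutions are uniformly close in $L^2$ to those of the limiting equation with the same starting points. Both steps of part 2 therefore apply.
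\end{proof}

\section{Lyapunov exponents of the fibres}\label{section fibres}

\subsection{The derivative of vertical Brownian motion}\label{derivative}

Write a variation of $U$ as $\Omega U$, with $\Omega$ skew-symmetric.

\begin{lemma}\label{linear}
The variation satisfies $d\Omega_{ij}=\Xi(dB)_{ij}+b_{ij}\Omega_{ij}\,dt$, where
\begin{align}
\Xi(B)&=[\cA(B),\Omega]-\cA(B\Omega)=\Theta-\Theta^*,\label{Xi}\\
\Theta_{ij}&=\sum_k\big((\sigma_{ik}-\sigma_{ij})B_{ik}-\sigma_{ki}B_{ki}\big)\Omega_{kj},\label{Theta}\\
b_{ij}&=-\frac12\sum_{m\neq i,j}\big((\sigma_{mi}-\sigma_{mj})^2+\sigma_{im}^2+\sigma_{jm}^2\big).\label{b}
\end{align}
\end{lemma}

\begin{proof}
Differentiating \eqref{U} in the initial condition gives
\[
d(\Omega U)=\big(dA-\tfrac12C\,dt\big)\Omega U-\cA(dB\,\Omega)U.
\]
By the product rule for $\Omega=(\Omega U)U^*$,
\[
d\Omega=\Xi(dB)-\tfrac12(C\Omega+\Omega C)\,dt-dA\,\Omega\,dA+\cA(dB\,\Omega)\,dA.
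\]
For $i\neq j$, the $(i,j)$ entries of the last two terms are $a_{ij}\Omega_{ij}\,dt$ and $\sum_{m\neq i,j}\sigma_{mi}\sigma_{mj}\Omega_{ij}\,dt$. Collecting terms gives \eqref{b}.
\end{proof}

This is a linear equation with constant coefficients, driven by a standard BM. The Furstenberg--Kesten theorem \cite{FK} therefore gives the existence of $\gamma$ as claimed in the overview.

From now on, $B$ denotes a matrix of independent standard Gaussians, $\Xi=\Xi(B)$, and $\E$ averages over $B$. For functions of $\Omega$,
\[
\cG f=\tfrac12\E\,D^2f(\Xi,\Xi)+Df\big((b_{ij}\Omega_{ij})_{ij}\big).
\]
Put $\Gamma(f,g)=\E[Df(\Xi)Dg(\Xi)]$ and $\Gamma(f)=\Gamma(f,f)$, so that
\[
\cG\log f=\frac{\cG f}{f}-\frac{\Gamma(f)}{2f^2}.
\]

\begin{lemma}\label{fluctuation}
For any real array $\sigma$ in \eqref{Theta} and any matrix $M$,
\[
\big(\E\langle M,\Xi\rangle^2\big)^{1/2}\leq6\max_{i,j}|\sigma_{ij}|\,|M|\,|\Omega|.
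\]
\end{lemma}

\begin{proof}
The variable $\langle M,\Theta\rangle$ is a sum of three terms of the form $\sum c_{ik}B_{ik}$ or $\sum c_{ik}B_{ki}$, where $|c_{ik}|\leq\max|\sigma|\sum_j|M_{ij}\Omega_{kj}|$. By Cauchy--Schwarz, $\sum c_{ik}^2\leq\max|\sigma|^2|M|^2|\Omega|^2$. The same holds for $\langle M^*,\Theta\rangle$.
\end{proof}

Since $\Xi$ is linear in $\sigma$, the lemma also bounds the effect of changing $\sigma$. We shall often use the identities
\begin{equation}\label{Wick}
\E BMB=M^*,\qquad\E B^*MB=(\tr M)I,
\end{equation}
which hold for rectangular Gaussian matrices as well.

\subsection{The orthogonal group}

Let $\Lambda=I$, and mark this case by a subscript $0$. Then
\[
\sigma_{ij}=\tfrac12,\qquad\Xi_0=-\tfrac12(B^*\Omega+\Omega B),\qquad b_{ij}=-\tfrac{n-2}4.
\]
Stability is not new here, but we need a gauge that can be perturbed uniformly in $n$. Put
\[
S=\Omega^*\Omega,\qquad u=\tr S,\qquad s=\tr S^2,\qquad\Phi=u^2-\tfrac43s.
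\]
The nonzero eigenvalues of $S$ come in pairs. Hence $s\leq u^2/2$ and $u^2/3\leq\Phi\leq u^2$.

\begin{lemma}\label{round}
For every $n$, $\cG_0\log\Phi\leq-1/9$.
\end{lemma}

\begin{proof}
Take $u=1$. By \eqref{Wick},
\[
4\E\,\Xi_0^2=(n-2)\Omega^2-I,\qquad2\E\,\Xi_0\Omega\Xi_0=\Omega^3.
\]
The part of $\tr(\Omega+\Xi)^4$ that is quadratic in $\Xi$ is
\begin{equation}\label{quartic}
4\tr\Omega^2\Xi^2+2\tr\Omega\Xi\Omega\Xi.
\end{equation}
It follows that $\cG_0u=\frac12$ and $\cG_0s=1+s$. Also $Du(\Xi_0)=-2\langle S,B\rangle$ and $Ds(\Xi_0)=-4\langle S^2,B\rangle$. Thus
\[
\Gamma_0(u)=4s,\qquad\cG_0\Phi=-\tfrac13+\tfrac83s,\qquad\Gamma_0(\Phi)=16\big|S-\tfrac43S^2\big|^2.
\]
Let $x=\sqrt{s/2}\leq\frac12$. The eigenvalues of $S$ are at most $x$, so $\Gamma_0(\Phi)\geq32x^2(1-\frac43x)^2$. Therefore
\begin{align*}
\Phi^2\,\cG_0\log\Phi
&\leq\big(-\tfrac13+\tfrac{16}3x^2\big)\big(1-\tfrac83x^2\big)-16x^2\big(1-\tfrac43x\big)^2\\
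&=-\tfrac13+x^2\big(\tfrac{128}3x(1-x)-\tfrac{88}9\big)
\leq-\tfrac13+\tfrac14\cdot\tfrac89=-\tfrac19.
\end{align*}
Since $\Phi\leq1$, the lemma follows.
\end{proof}

\subsection{Stiefel manifolds}

Let $\Lambda=I_{p,n}$ and $q=n-p\geq1$. Then $\sigma_{ij}$ is $\frac12$ for $i,j\leq p$, is $1$ for $i\leq p<j$, and is $0$ for $i>p$. Write the first $p$ rows of $\Omega$ as $[K\ \,Y]$ and those of $B$ as $[B_1\ \,B_2]$, where $K$ and $B_1$ are $p\times p$. The matrices $K$ and $YY^*$ are smooth functions of the tangent vector $L\Omega U$, whose squared length is $|K|^2+|Y|^2$.

By Lemma \ref{linear}, the pair $(K,Y)$ evolves autonomously. Its noise terms and drift coefficients are
\begin{align*}
\Xi_K&=-\tfrac12(B_1^*K+KB_1)+\tfrac12(YB_2^*-B_2Y^*),&b_K&=-\tfrac{p-2}4-q,\\
\Xi_Y&=-\tfrac12(B_1+B_1^*)Y-KB_2,&b_Y&=-\tfrac{p-1}4-\tfrac{q-1}2.
\end{align*}
From \eqref{Wick},
\begin{equation}\label{pairs}
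\begin{aligned}
\E\,\Xi_K\Xi_K^*&=\tfrac{p-2}4(KK^*+YY^*)+\tfrac14(|K|^2+|Y|^2)I,\\
\E\,\Xi_K\Xi_Y&=\tfrac{p-2}4KY,\\
\E\,\Xi_Y\Xi_Y^*&=qKK^*+\tfrac12(YY^*+|Y|^2I),\\
\E\,\Xi_Y^*\Xi_Y&=\tfrac{p+1}2Y^*Y+|K|^2I.
\end{aligned}
\end{equation}

\begin{lemma}\label{Stiefel quadratic}
Let $w\geq1+\frac3{2q}$ be the positive root of $qw^2-(q+\frac32)w=\frac{p-1}2$. Put
\[
N=|K|^2+w|Y|^2,\qquad\kappa=\tfrac12+q(w-2)\geq2-q.
\]
Then $\cG N=\kappa N$, and
\begin{gather}
\tfrac12\cG\log N=\frac\kappa2-\frac{|KK^*+wYY^*|^2+(w-1)^2|KY|^2}{N^2},\label{log N}\\
5p-4n+8=\psi(\kappa),\qquad\psi(x):=6x+\frac{(2x-1)(x-2)}q.\label{psi}
\end{gather}
\end{lemma}

\begin{proof}
Take traces in \eqref{pairs} and add the drift:
\[
\cG|K|^2=(\tfrac12-2q)|K|^2+\tfrac{p-1}2|Y|^2,\qquad
\cG|Y|^2=q|K|^2+(2-q)|Y|^2.
\]
The equation for $w$ says that $(\kappa+q-2)w=\frac{p-1}2$, so $\cG N=\kappa N$. Substituting $w=2+\frac{2\kappa-1}{2q}$ in the same equation gives \eqref{psi}. Finally, \eqref{log N} follows from
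\[
DN(\Xi)=-2\langle KK^*+wYY^*,B_1\rangle+2(w-1)\langle KY,B_2\rangle.\qedhere
\]
\end{proof}

The last term of \eqref{log N} can be of order one, so $\kappa$ alone does not decide the sign of $\gamma$ near $p=4n/5$. The next lemma shows that the flow quickly makes this term small. Put
\[
Q_0=|KK^*|^2,\quad Q_1=|KY|^2,\quad Q_2=|YY^*|^2,\quad Q=Q_0+3Q_1+2Q_2.
\]

\begin{lemma}\label{Stiefel quartic}
Suppose $|p-4q|\leq17$ and $n$ is large. Then $\cG Q\leq-\frac q2Q+O(N^2)$.
\end{lemma}

\begin{proof}
Take $N=1$, so that $|K|,|Y|\leq1$. Each $Q_i$ is the trace of a cyclic word of length four. Its second-order part is a sum over the six ways of replacing two letters by their noise terms.

If the two letters are opposite, the two Gaussian factors are separated on both sides by nonempty words $M_1,M_2$ in $K,Y,Y^*$. By \eqref{Wick}, each expectation is a bounded multiple of $\tr M_1^*M_2$ or of $\tr M_1\tr M_2$. These are $O(1)$. Indeed, $\tr K=0$, and the trace of a word of length at least two is at most the product of the Frobenius norms of its letters.

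If the letters are adjacent, use \eqref{pairs}. The terms without a factor $p$ or $q$ again contribute $O(1)$. Adding the drift, we obtain, up to $O(1)$,
\begin{align*}
\cG Q_0&=p(Q_0+Q_1)-(p+4q)Q_0,\\
\cG Q_1&=\tfrac p4(Q_1+Q_2)+\tfrac p2Q_1+qQ_0-(p+3q)Q_1,\\
\cG Q_2&=pQ_2+2qQ_1-(p+2q)Q_2.
\end{align*}
With $p=4q+O(1)$, these become $4q(Q_1-Q_0)$, $q(Q_0-4Q_1+Q_2)$ and $2q(Q_1-Q_2)$. Hence $\cG Q=-q(Q_0+4Q_1+Q_2)+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main Stiefel}]
For $p=n$, apply Lemmas \ref{gauge} and \ref{round} to the gauge $\frac14\log\Phi$. Now let $p<n$ and $m=5p-4n+8=p-4q+8$. The function $\psi$ is increasing on $[0,\infty)$, and $\psi'\geq2$ on $[2-q,\infty)$.

1. If $\kappa\geq0$, then $m\geq\psi(0)=2/q>0$. So $m\leq0$ implies $\kappa<0$. By \eqref{log N}, Lemma \ref{gauge}(2) applies to $\frac12\log N$.

2. Here $m\geq26>19+\frac{56}{9q}=\psi(19/6)$. Hence $\kappa>19/6$, and so $w\leq\kappa+\frac32$. We have $|KK^*+wYY^*|\leq N$. Since $K$ is skew-symmetric, also
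\[
|KY|^2\leq\tfrac12|K|^2|Y|^2\leq\frac{N^2}{8w}.
\]
Therefore
\begin{equation}\label{explicit}
\tfrac12\cG\log N\geq\frac\kappa2-1-\frac w8\geq\frac{3\kappa}8-\frac{19}{16}>0,
\end{equation}
and Lemma \ref{gauge}(1) applies.

3. Here $1\leq m\leq25$ and $q=n/5+O(1)$. By \eqref{psi}, $\kappa=m/6+O(1/n)$ and $w=2+O(1/n)$. Thus \eqref{log N} gives
\[
\frac\kappa2-c\,\frac Q{N^2}\leq\tfrac12\cG\log N\leq\frac\kappa2
\]
with an absolute constant $c$. At $N=1$, Lemmas \ref{fluctuation} and \ref{Stiefel quartic} give
\[
\cG(Q/N^2)=\cG Q-2\kappa Q+3Q\,\Gamma(N)-2\Gamma(Q,N)\leq-\tfrac q2Q+O(1).
\]
The gauge
\[
f=\tfrac12\log N-\frac{2c}q\,\frac Q{N^2}
\]
therefore satisfies $\cG f\geq\kappa/2-O(1/n)$, which is positive for large $n$. Lemma \ref{gauge}, applied to both gauges, proves the assertion.
\end{proof}

\begin{example}
For $p=n-1$ we have $\kappa\sim\sqrt{n/2}$, so \eqref{log N} and \eqref{explicit} give $\gamma\asymp\sqrt n$ for large $n$. This fibre is chaotic for every $n\geq23$, while $Stief(n,n)$ is synchronizing. The two are the same manifold $SO(n)$, embedded without and with its last row.
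\end{example}

\subsection{The Bures--Wasserstein fibres}

Now let $\Lambda>0$ and $\det\Lambda=1$. Write $\epsilon_i=\log\lambda_i$, so that $\sum\epsilon_i=0$ and $\sum\epsilon_i^2=\delta^2$.

\subsubsection{Second moments}

For a function $w$ on unordered pairs, put $N_w=\sum_{i\neq j}w_{ij}\Omega_{ij}^2$. Define
\begin{align}
\rho^j_{mi}&=(\sigma_{mi}-\sigma_{mj})^2+\sigma_{im}^2
=\frac{\lambda_j^2+\lambda_i\lambda_m}{(\lambda_i+\lambda_m)(\lambda_j+\lambda_m)^2},\label{rho}\\
V_{ij}&=a_{ij}+\sum_{m\neq i,j}(\sigma_{mi}-\sigma_{mj})^2\notag\\
&=\frac1{\lambda_i+\lambda_j}+\sum_{m\neq i,j}\frac{\lambda_m(\lambda_i-\lambda_j)^2}{(\lambda_i+\lambda_m)^2(\lambda_j+\lambda_m)^2}.\label{V}
\end{align}

\begin{lemma}\label{second moments}
We have $\cG N_w=N_{Tw}$, where
\begin{equation}\label{T}
(Tw)_{ij}=V_{ij}w_{ij}+\sum_{m\neq i,j}\rho^j_{mi}(w_{mj}-w_{ij})+\sum_{m\neq i,j}\rho^i_{mj}(w_{mi}-w_{ij}).
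\end{equation}
The two sums form the generator of an irreducible Markov chain on pairs. It is reversible for the weights $\mu_{ij}=(\lambda_i+\lambda_j)^{-2}$.
\end{lemma}

\begin{proof}
For $i\neq j$, the variables $\Theta_{ij}$ and $\Theta_{ji}$ involve disjoint entries of $B$. The term $k=i$ of $\Theta_{ij}$ is $-\sigma_{ij}B_{ii}\Omega_{ij}$. Hence
\[
\cG\Omega_{ij}^2=(a_{ij}+2b_{ij})\Omega_{ij}^2+\sum_{k\neq i,j}\big(\rho^j_{ik}\Omega_{kj}^2+\rho^i_{jk}\Omega_{ki}^2\big).
\]
Multiply by $w_{ij}$, sum, and use \eqref{b} to get \eqref{T}. By \eqref{rho}, $\mu_{ij}\rho^j_{mi}$ is positive and symmetric in $i$ and $m$.
\end{proof}

By the Perron--Frobenius theorem, the largest eigenvalue $\kappa$ of $T$ has a positive eigenvector $w$. Normalize its arithmetic mean to be $1$. Reversibility gives
\begin{equation}\label{kappa}
\kappa=\frac{\sum\mu_{ij}w_{ij}V_{ij}}{\sum\mu_{ij}w_{ij}}.
\end{equation}

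\begin{lemma}\label{flat}
If $\lambda_{\max}/\lambda_{\min}\leq\chi$, then $w_{ij}\asymp1$, with constants depending only on $\chi$. If $n\to\infty$ and $\max|\epsilon_i|\to0$, then $w_{ij}\to1$ uniformly.
\end{lemma}

\begin{proof}
For bounded $n$ the first claim follows from compactness, so let $n$ be large in terms of $\chi$. All $\sigma$, $\rho$ and $\mu$ are $\asymp1$, and $0<\kappa=O(n)$ by \eqref{kappa}. Put $r_j=\sum_{i\neq j}w_{ij}$, so that $\sum r_j=n(n-1)$. The eigenvalue equation reads
\begin{equation}\label{eigen}
(\kappa-a_{ij}-2b_{ij})w_{ij}=\sum_{m\neq i,j}\big(\rho^j_{mi}w_{mj}+\rho^i_{mj}w_{mi}\big).
\end{equation}
The coefficient on the left is $\asymp n$, so $w_{ij}\asymp(r_i+r_j)/n$. Summing over $i$ shows that $r_j/n$ is bounded below.

For the upper bound, fix $j$, multiply \eqref{T} by $\mu_{ij}$, and sum over $i\neq j$. The first sum in \eqref{T} cancels by reversibility. What remains is
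\[
\sum_{i\neq j}\mu_{ij}\Big(\kappa-a_{ij}+\sum_{m\neq i,j}\sigma_{jm}^2\Big)w_{ij}
=\sum_{i\neq j}\sum_{m\neq i,j}\mu_{ij}\rho^i_{mj}w_{mi}=O(n^2).
\]
The left side is $\asymp nr_j$. Thus $r_j\asymp n$ and $w_{ij}\asymp1$.

In the second situation, $\rho\to\frac14$, $-2b_{ij}\sim n/2$ and $\kappa=o(n)$, all uniformly. By \eqref{eigen}, $w_{ij}\sim(r_i+r_j)/(2n)$. Summing gives $r_j\sim(n+r_j)/2$. Hence $r_j\sim n$ and $w_{ij}\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main BW} (2) and (3)]
The gauge $f=\frac12\log N_w$ satisfies
\begin{equation}\label{log Nw}
\cG f=\frac\kappa2-\frac{\Gamma(N_w)}{4N_w^2}.
\end{equation}

2. By Lemmas \ref{fluctuation} and \ref{flat}, the last term is bounded in terms of $\chi$. By \eqref{V}, $V_{ij}\asymp1+(n-2)(\epsilon_i-\epsilon_j)^2$. The mean of $(\epsilon_i-\epsilon_j)^2$ over pairs is $2\delta^2/(n-1)$, so \eqref{kappa} gives $\kappa\asymp1+\delta^2$. Now apply Lemma \ref{gauge}.

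3. Here $V_{ij}\sim\frac12+\frac n{16}(\epsilon_i-\epsilon_j)^2$ uniformly, so $\kappa\to\frac12+\frac{d^2}8$. At $u=1$, Lemma \ref{fluctuation} applied to the changes in $\sigma$ and in $w$ gives
\[
\Gamma(N_w)=\Gamma_0(u)+o(1)\leq2+o(1).
\]
By \eqref{log Nw}, $|\cG f-d^2/16|\leq\frac14+o(1)$ uniformly, and Lemma \ref{gauge} applies again.
\end{proof}

\subsubsection{Fibres close to the orthogonal group}

Since $\kappa>0$, second moments cannot prove synchronization. We perturb Lemma \ref{round} instead. The difficulty is that $\cG$ has coefficients of order $n$, whereas the margin in that lemma is of order one. We show that the large errors are controlled by
\[
g=\sum_i\epsilon_i^2S_{ii},
\]
and that $g$ is itself damped at a rate of order $n$. In this subsection $\delta\leq1$ and all constants are absolute.

\begin{lemma}\label{perturbation}
At $u=1$, $\cG\log\Phi=\cG_0\log\Phi+O(\delta+ng)$.
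\end{lemma}

\begin{proof}
We have $\sigma_{ij}=\frac12+O(\delta)$ and $\sigma_{mi}-\sigma_{mj}=O(|\epsilon_i-\epsilon_j|)$. By Lemma \ref{fluctuation}, $\Gamma(u)$ and $\Gamma(\Phi)$ differ from their values at $\Lambda=I$ by $O(\delta)$. By Lemma \ref{second moments}, $\cG u=N_V=\frac12+O(\delta+ng)$. It remains to prove
\begin{equation}\label{Gs}
\cG s=\cG_0s+O(\delta+ng).
\end{equation}

In terms of $\Theta$, the expression \eqref{quartic} is
\begin{equation}\label{five}
8\tr\Omega^2\Theta^2+4\tr S\Theta\Theta^*+4\tr\Omega\Theta\Omega\Theta-4\tr\Omega\Theta\Omega\Theta^*+4\tr S\Theta^*\Theta.
\end{equation}
By \eqref{Theta},
\begin{multline}\label{covariance}
\E\,\Theta_{ij}\Theta_{i'j'}
=\mathbf 1_{i=i'}\sum_k\big(\sigma_{ki}^2+(\sigma_{ik}-\sigma_{ij})(\sigma_{ik}-\sigma_{ij'})\big)\Omega_{kj}\Omega_{kj'}\\
+O(\delta)\,\Omega_{i'j}\Omega_{ij'},
\end{multline}
and the coefficient in the first sum is $\frac14+O(\delta)$. Substitution in \eqref{five} produces ten sums.

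Let $\bar\Omega$ be the symmetric matrix with entries $|\Omega_{ij}|$, so that $|\bar\Omega|=1$. Replace the entries of $\Omega$ by those of $\bar\Omega$, and the coefficients by $1$. Nine of the ten sums then become $0$, $\tr\bar\Omega^4$ or $(\tr\bar\Omega^2)^2$, each at most $1$. These nine therefore differ from their values at $\Lambda=I$ by $O(\delta)$.

The exception comes from the last term of \eqref{five} and the first term of \eqref{covariance}, where the index $i$ is free. Put $h_k=\sum_i\sigma_{ki}^2$. The exceptional sum is
\[
4\sum_{j,j',k}S_{jj'}\Omega_{kj}\Omega_{kj'}\Big(h_k+O\big(n(\epsilon_k^2+\epsilon_j^2+\epsilon_{j'}^2)\big)\Big)
=4\sum_kh_k(S^2)_{kk}+O(ng).
\]
Here we used $\sum_k\epsilon_k^2(\bar\Omega^4)_{kk}\leq\sum_k\epsilon_k^2(\bar\Omega^2)_{kk}=g$. On the other hand, \eqref{b} gives
\[
b_{kj}=-\tfrac12(h_k+h_j)+\tfrac12+O\big(\delta+n(\epsilon_k^2+\epsilon_j^2)\big).
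\]
By the same bound, the drift contributes
\[
4\sum_{k,j}b_{kj}(\Omega S)_{kj}\Omega_{kj}=-4\sum_kh_k(S^2)_{kk}+2s+O(\delta+ng).
\]
The terms in $h_k$ cancel. The two contributions add up to $2s+O(\delta+ng)$, and to exactly $2s$ when $\Lambda=I$. This proves \eqref{Gs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main BW} (1)]
We have $g=N_y$ with $y_{ij}=\frac12(\epsilon_i^2+\epsilon_j^2)\leq\delta^2$. For small $\delta$, all the $\rho$ lie in $[\frac15,\frac13]$, and $V_{ij}=O(1+n\delta^2)$. By \eqref{T}, after decreasing $\delta$ if necessary,
\[
(Ty)_{ij}\leq\Big(V_{ij}-\frac{n-2}5\Big)y_{ij}+O(\delta^2)\leq-\frac n6y_{ij}+O(\delta^2).
\]
At $u=1$, Lemma \ref{fluctuation} and the inequality $\cG u\geq0$ now give
\[
\cG(g/u)=\cG g-g\,\cG u+g\,\Gamma(u)-\Gamma(g,u)\leq-\frac n6g+O(\delta^2).
\]
By Lemmas \ref{round} and \ref{perturbation}, $\cG\log\Phi\leq-\frac19+c(\delta+ng)$ with an absolute constant $c$. The gauge
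\[
f=\tfrac14\big(\log\Phi+6c\,g/u\big)
\]
therefore satisfies $\cG f\leq-\frac1{36}+O(\delta)$. This is at most $-\frac1{40}$ when $\delta\leq\delta_0$, and Lemma \ref{gauge} completes the proof.
\end{proof}

\section{Stability of the invariant control system}

\subsection{Construction}\label{construction}

Write the metric as $R_t=G_t^*G_t$. Left multiplication by $G_t$ is an isometry from $\tr_{R_t}$ to the Frobenius metric, and it maps fibres to fibres. The controlled vertical process of \cite{H} is therefore
\begin{equation}\label{controlled}
dX=G_t^{-1}\prv(G_tX)\,dW.
\end{equation}
Its coefficients are smooth on $GL(n)$, so its solutions are pathwise unique.

Given $\Lambda>0$ and a point $M_0$ of the initial component, the \emph{constant control} $C=C(\Lambda)$ is the choice
\[
M_t=M_0e^{tC/2},\qquad G_t=LM_t^{-1}.
\]

\begin{proof}[Proof of Proposition \ref{main control} (1)]
Let $U$ solve \eqref{U} with $U_0=M_0^{-1}X_0\in SO(n)$. By Lemma \ref{lift},
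\[
d(M_tU)=M_t\,dA\,U=G_t^{-1}\prv(LU)\,dW.
\]
Hence $X_t=M_tU_t$. Its image $P_t=M_0e^{tC}M_0^*$ satisfies $\dot P=MCM^*$, as it should. Since $P_t^{-1/2}M_t$ is orthogonal,
\[
|P_t^{-1/2}(X_t-X_t')|=|U_t-U_t'|=|L^{-1}(Z_t-Z_t')|.\qedhere
\]
\end{proof}

\subsection{Constant metrics}

With a constant metric, the mean curvature drift carries the shape of the fibre into the synchronizing region.

\begin{proof}[Proof of Proposition \ref{main control} (2)]
After a left multiplication and a fixed orthogonal transformation of $W$, we may assume that $G_t=I$, that $\det X_0>0$, and that $P_0$ is diagonal with decreasing entries. Let $\Lambda_t$ solve
\[
\dot\Lambda=C(\Lambda)\Lambda,\qquad\Lambda_0=P_0.
\]
The computation above shows that $X_t=\Lambda_t^{1/2}U_t$, where $U$ solves \eqref{U} with the coefficients of $\Lambda_t$.

The eigenvalues increase, and their mean is $\bar\lambda_t=\bar\lambda_0+(n-1)t/2$. Their order is preserved, by uniqueness for the ODE. Moreover,
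\[
\frac d{dt}\log\frac{\lambda_1}{\lambda_n}
=-\sum_{m\neq1,n}\frac{\lambda_1-\lambda_n}{(\lambda_1+\lambda_m)(\lambda_n+\lambda_m)}
\leq-\frac{1-\lambda_n/\lambda_1}{4n\bar\lambda_t}.
\]
The clock $\tau=\int_0^tdt'/\bar\lambda_{t'}$ tends to infinity, so $\Lambda_t/\bar\lambda_t\to I$. In this clock, $U$ solves \eqref{U} with the coefficients of $\Lambda_t/\bar\lambda_t$. Lemmas \ref{round} and \ref{gauge}(3) give $|U_t-U_t'|\to0$ almost surely.
\end{proof}

\end{document}
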